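\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks

\title{On the number of solutions of the Generalized Pareto likelihood equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The likelihood equations of the Generalized Pareto distribution can have several solutions. We show that a good fit rules this out, except at extreme values of the shape $\gamma$. There is an absolute constant $C$ such that any sample within Kolmogorov distance $d$ of a Generalized Pareto law, or of any continuous excess law with convex Mills ratio, admits at most one solution with $Cd\le 1+\gamma\le 1/(Cd)$. Both limits have the best possible order. We apply this to independent data in a domain of attraction with index $\gamma_0>-1$, and to linear processes with regularly varying innovations and suitably summable coefficients. With probability tending to one, exactly two solutions have shape below a fixed bound $\Gamma>\gamma_0$: a consistent maximum and a saddle point. Further solutions depend on how strongly the excesses concentrate at zero, and we find the critical constant. Such solutions can carry the global maximum: for every causal ARMA filter there are smooth regularly varying innovations and intermediate thresholds for which the unrestricted maximum likelihood estimator diverges.
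\keywords{Generalized Pareto distribution \and Maximum likelihood \and Multiple roots \and Linear processes \and Consistency}
\subclass{60G70 \and 62F10 \and 62G32}
\end{abstract}

\section{Introduction}

The Generalized Pareto distribution (GPD) with shape $\gamma\in\mathbb R$ and scale $\sigma>0$ is given by
\[
H_{\gamma,\sigma}(y):=1-(1+\gamma y/\sigma)_+^{-1/\gamma},\qquad y\ge0,
\]
which is read as $1-e^{-y/\sigma}$ for $\gamma=0$. By the work of Balkema \& de Haan (1974, \cite{Balkema}) and Pickands (1975, \cite{Pickands}), it approximates the excesses over a high threshold whenever the underlying distribution lies in an extreme value domain of attraction. The usual way to fit it is maximum likelihood. However, the likelihood is not concave, and its equations may have several solutions (Grimshaw, 1993, \cite{Grimshaw}).

There have been two responses to this difficulty. The first is to change the estimator. The likelihood moment estimators (LMEs) of Zhang (2007, \cite{Zhang}) solve a monotone equation. Martig \& H\"usler (2015, \cite{Martig}), who contrast this with the several roots of the likelihood equation, use the monotonicity to prove that the LMEs are consistent for a linear process with regularly varying innovations.

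The second response is to single out one solution. For independent data, Smith (1987, \cite{Smith}) and Drees, Ferreira \& de Haan (2004, \cite{Drees}) obtained the limit law of solutions near the true parameter. Zhou (\cite{Zhou1}, \cite{Zhou2}) showed that a consistent solution exists if the extreme value index exceeds $-1$, and not if it is below $-1$. Del Castillo \& Daoudi \cite{Castillo} gave a finite sample condition for the existence of a maximum. The closest result to ours is that of Dombry, Padoan \& Rizzelli \cite{DPR}, who prove consistency and asymptotic uniqueness of the global maximizer for independent data, under assumptions stronger than the domain of attraction condition; see \cite{Shaby} for the Generalized Extreme Value distribution. These results do not determine the number of solutions, nor do they say which samples have only one.

In this paper we show that uniqueness follows from goodness of fit alone. If the empirical distribution of the excesses is within Kolmogorov distance $d$ of some GPD, then at most one solution satisfies
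\begin{equation}
Cd\le1+\gamma\le\frac1{Cd},\label{window}
\end{equation}
where $C$ is an absolute constant, and such a solution maximizes the likelihood over this range of shapes (Theorem \ref{T1}). The statement is deterministic, so it allows any dependence, as well as ties and outliers of any size. It remains true when the GPD is replaced by any continuous excess law with convex Mills ratio, however far that law is from the model. Neither limit in (\ref{window}) can be improved in order.

Section 2 introduces the likelihood equations and our assumptions, and section 3 contains the uniqueness theorem. In section 4 we use it to count the solutions asymptotically, for independent data in a domain of attraction and for the linear processes of \cite{Martig}. It turns out that the assumptions under which the LMEs are consistent suffice for maximum likelihood with a fixed, sufficiently large bound on the shape, but not for unrestricted maximum likelihood. Section 5 lists what remains open.

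\section{Fitting a Generalized Pareto distribution by maximum likelihood}

Let $y_0\ge y_1\ge\dots\ge y_{k-1}\ge0$, with $y_0>0$, be a sample of excesses. Denote its empirical distribution by $\nu$, and put $\bar\nu(y):=\nu(y,\infty)$. The hazard rate of $H_{\gamma,\sigma}$ is $1/(\sigma+\gamma y)$, so the average log-likelihood is
\begin{equation}
\ell(\gamma,\sigma)=-\int\log(\sigma+\gamma y)\,\nu(dy)-\int_0^{y_0}\frac{\bar\nu(y)}{\sigma+\gamma y}\,dy\label{lik}
\end{equation}
on the open set $\{\sigma>0,\ \sigma+\gamma y_0>0\}$. By a \emph{solution} we mean a stationary point of $\ell$. Rescaling the sample changes neither the number nor the shapes of the solutions.

We use two profiles of $\ell$. For fixed $\gamma>-1$, the function
\begin{equation}
\sigma\,\frac{\partial\ell}{\partial\sigma}=-1+(1+\gamma)\int\frac{y}{\sigma+\gamma y}\,\nu(dy)\label{sigma}
\end{equation}
has a negative derivative in $\sigma$ and tends to $-1$ as $\sigma\to\infty$. It is positive near the lower end of the range of $\sigma$ exactly when $(1+\gamma)\nu\{0\}<1$. For these $\gamma$ there is thus a unique maximizer $\sigma(\gamma)$, at which $\partial^2\ell/\partial\sigma^2<0$. The profile $\ell^*(\gamma):=\ell(\gamma,\sigma(\gamma))$ is smooth, and its critical points correspond to the solutions with $\gamma>-1$.

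The second profile is the one used in \cite{Grimshaw}. For $\theta>-1/y_0$ let
\begin{gather*}
L(\theta):=\int\log(1+\theta y)\,\nu(dy),\qquad M(\theta):=\int\frac{\nu(dy)}{1+\theta y},\\
\psi(\theta):=(1+L(\theta))M(\theta)-1.
\end{gather*}
If $\theta=\gamma/\sigma\ne0$, then $\ell=\log(\theta/\gamma)-(1+1/\gamma)L(\theta)$. For fixed $\theta$, the derivative of this expression in $\gamma$ is $(L(\theta)-\gamma)/\gamma^2$. Hence it is maximal at $\gamma=L(\theta)$, and the maximal value $\tilde\ell$ satisfies
\begin{equation}
\tilde\ell(\theta)=\log\frac{\theta}{L(\theta)}-L(\theta)-1,\qquad \tilde\ell'(\theta)=\frac{\psi(\theta)}{\theta L(\theta)}.\label{theta}
\end{equation}
So the solutions with $\gamma\neq0$ correspond, through $\gamma=L(\theta)$, to the nonzero roots of $\psi$. If no excess is zero, then $\tilde\ell(\theta)\to-\infty$ as $\theta\to\infty$.

\medskip
Let $\mathcal C$ be the class of continuous distribution functions $B=1-\bar B$ on $[0,\infty)$, with right endpoint $y_B\le\infty$, such that
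\[
\bar B(y)=\exp\Big(-\int_0^y\frac{dz}{\mu(z)}\Big),\qquad 0\le y<y_B,
\]
for a positive convex function $\mu$ on $(0,y_B)$, the Mills ratio. Every GPD belongs to $\mathcal C$, with $\mu(y)=\sigma+\gamma y$. So do the excess distributions, over any threshold, of the normal law ($\mu(x)=\int_0^\infty e^{-xt-t^2/2}dt$) and the logistic law ($\mu(x)=1+e^{-x}$). Other examples are the Weibull and Burr laws with exponent $\tau\ge1$, whose Mills ratios are multiples of $x^{1-\tau}$ and $x+x^{1-\tau}$.

\medskip
For the asymptotic results, let $\xi_1,\xi_2,\dots$ have a common distribution function $F$, let $\xi_{n,1}\le\dots\le\xi_{n,n}$ be the order statistics, and put $b:=(1/(1-F))^{\leftarrow}$. A sequence $k=k(n)$ is \emph{intermediate} if $k\to\infty$ and $n/k\to\infty$. We assume that for some $\gamma_0\in\mathbb R$ and some positive function $a$,
\begin{gather}
\frac{b(tx)-b(t)}{a(t)}\to\frac{x^{\gamma_0}-1}{\gamma_0}\quad\text{as }t\to\infty,\text{ for all }x>0,\tag{B.1}\\
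\frac{\xi_{n,n-k}-b(n/k)}{a(n/k)}\overset{P}{\to}0\quad\text{for every intermediate }k.\tag{B.2}
\end{gather}
We call (B.1) and (B.2) the \textbf{First Order Assumptions}. On a possibly enlarged probability space we can write $\xi_t=b(W_t)$, where $\Prob(W_t>x)=1/x$ for $x\ge1$. For independent data $(k/n)W_{n,n-k}\to1$ in probability, so (B.2) follows from the domain of attraction condition (B.1).

Our second example is the setting of \cite{Martig}. Let $\gamma_0>0$, and assume that
\begin{gather}
X_t=\sum_{j\ge0}c_jZ_{t-j},\quad\text{with iid }Z_t\text{ and not all }c_j=0,\tag{A.1}\\
\begin{gathered}\Prob(|Z_1|>z)\text{ is regularly varying with index }-1/\gamma_0,\\
\text{and }\Prob(Z_1>z)/\Prob(|Z_1|>z)\text{ converges as }z\to\infty,\end{gathered}\tag{A.2}\\
\sum_{j\ge0}|c_j|^\delta<\infty\quad\text{for some }0<\delta<\min(1,1/\gamma_0).\tag{A.3}
\end{gather}
Then $\Prob(|X_1|>x)/\Prob(|Z_1|>x)\to\sum_j|c_j|^{1/\gamma_0}$ (\cite{Datta}, Lemma 5.2). Hence $\xi_t=|X_t|$ satisfies (B.1) with $a=\gamma_0b$. Condition (B.2) is Lemma 1(b) of \cite{Martig}; see also \cite{Resnick}. It can also be seen directly. If the filter is truncated at lag $m$, the number of exceedances of $zb(n/k)$ has variance $O(mk)$. By the tail equivalence, the expected number of times that the remainder exceeds $\varepsilon b(n/k)$ is an arbitrarily small fraction of $k$ when $m$ is large. So the number of $t\le n$ with $|X_t|>zb(n/k)$, divided by $k$, tends to $z^{-1/\gamma_0}$ in probability, which gives (B.2).

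\section{Uniqueness}

We will show that every solution in the range (\ref{window}) is a nondegenerate maximum. This is a classical route to uniqueness, cf.\ \cite{Makelainen}.

Fix a solution, and rescale the sample so that it is $(\gamma,1)$. Put $\eta:=1+\gamma$, and for $s\ge0$ define
\[
y(s):=\frac{e^{\gamma s}-1}{\gamma},\quad S(s):=\bar\nu(y(s)),\quad v(s):=\frac{1-e^{-\gamma s}}{\gamma},\quad w(s):=e^{-\gamma s},
\]
with $y(s)=v(s)=s$ if $\gamma=0$. On this scale the fitted survival function is $e^{-s}$, and $S$ has compact support. Note that $v$ is increasing and $v'=w=1-\gamma v$. In integrals with respect to $\nu$, we regard $v=y/(1+\gamma y)$ and $w=1/(1+\gamma y)$ as functions of $y$.

\begin{lemma}\label{L1}
At a solution we have $\eta>0$ and
\begin{equation}
\int_0^\infty S\,ds=1,\qquad\int_0^\infty vS\,ds=\int_0^\infty wS\,ds=\int w\,d\nu=\frac1\eta.\label{score}
\end{equation}
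In particular, $S(s)-e^{-s}$ is orthogonal to $1$ and $v$. Define
\[
\Delta:=\int_0^\infty v^2S\,ds-\frac1{\eta^2}-\frac1{2\eta^3}.
\]
If $\Delta>0$, the Hessian of $\ell$ is negative definite and $(\ell^*)''(\gamma)<0$. If $\Delta<0$, the solution is a saddle point and $(\ell^*)''(\gamma)>0$. Moreover,
\begin{align}
\gamma^2\Delta&=\int_0^\infty w^2S\,ds-\frac{\eta^2+1}{2\eta^3},\label{D1}\\
-2\gamma^3\Delta&=\int w^2\,d\nu-\big(\eta^{-3}-\eta^{-2}+\eta^{-1}\big).\label{D2}
\end{align}
\end{lemma}

\begin{proof}
Moving the parameter to $(\gamma+t\dot\gamma,1+t\dot\sigma)$ multiplies $1+\gamma y$ by $1+tq$, where $q=\dot\sigma+(\dot\gamma-\gamma\dot\sigma)v$. By (\ref{lik}), the first two derivatives of $\ell$ at $t=0$ are
\[
\int qS\,ds-\int q\,d\nu\qquad\text{and}\qquad\int q^2\,d\nu-2\int q^2S\,ds.
\]
Let $I_j:=\int v^jS\,ds$. Integration by parts gives $\int v\,d\nu=I_0-\gamma I_1$ and $\int v^2\,d\nu=2I_1-2\gamma I_2$. Taking $q=1$ and $q=v$, the likelihood equations become $I_0=1$ and $\eta I_1=1$. This yields $\eta>0$ and (\ref{score}). The orthogonality follows because $\int ve^{-s}ds=1/\eta$.

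In the basis $(1,v)$ the negative of the Hessian is
\[
\begin{pmatrix}1&1/\eta\\1/\eta&\ 2\eta I_2-2/\eta\end{pmatrix},
\]
whose determinant is $2\eta\Delta$. The statements on $\ell^*$ follow, since $(\ell^*)''$ is the Hessian determinant of $\ell$ divided by $\partial^2\ell/\partial\sigma^2<0$. Finally, (\ref{D1}) comes from $w=1-\gamma v$, and (\ref{D2}) from $\int w^2d\nu=1-2\gamma\int w^2S\,ds$. \qed
\end{proof}

So we need a lower bound for the third of three moments when the first two are known. We get it by counting sign changes, in the manner of Karlin \& Novikoff \cite{Karlin}.

\begin{lemma}\label{L2}
If $B\in\mathcal C$ and $H=1-\bar H$ is any GPD, then $\{y\ge0:\bar B(y)<\bar H(y)\}$ is an interval, possibly empty.
\end{lemma}

\begin{proof}
Below both right endpoints, consider $D:=\log\bar B-\log\bar H$. Its derivative is negative exactly where the convex function $\mu$ lies below the linear Mills ratio of $H$, and this set is an interval. Thus $D$ starts at $D(0)=0$ and is first nondecreasing, then decreasing, then nondecreasing, where some of these stretches may be missing. Hence $\{D<0\}$ is an interval. This settles the case where the endpoint of $H$ is at most $y_B$. Otherwise $D(y)\to-\infty$ as $y\uparrow y_B$, so the interval reaches $y_B$ and continues up to the endpoint of $H$. \qed
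\end{proof}

The next lemma is the main step. Kolmogorov distance gives no control of the largest observations, so the comparisons are arranged in such a way that these enter with a favourable sign.

\begin{lemma}\label{L3}
There is an absolute constant $C\ge100$ with the following property. If $\sup_{y\ge0}|\bar\nu(y)-\bar B(y)|\le d$ for some $B\in\mathcal C$, then $\Delta>0$ at every solution with $Cd\le\eta\le1/(Cd)$.
\end{lemma}

\begin{proof}
Put $S_0(s):=\bar B(y(s))$, so that $|S-S_0|\le d$.

\medskip\noindent
\emph{Case 1: $1/100\le\eta\le2$.} Fix $T>0$. By Lemma \ref{L2}, the set $\{s\le T:S_0(s)<e^{-s}\}$ is an interval. Let $s_1\le s_2$ be its endpoints, both $0$ if it is empty, and put
\[
p:=(v-v(s_1))(v-v(s_2)).
\]
On $[0,T]$ we have $p\,(S_0-e^{-s})\ge0$ and $|p|\le v(T)^2$. On $(T,\infty)$ we have $0\le p\le v^2$. Since $v^2-p$ is a linear combination of $1$ and $v$, Lemma \ref{L1} gives
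\begin{align}
\int_0^\infty v^2S\,ds&=\int_0^\infty pS\,ds+\int_0^\infty(v^2-p)e^{-s}\,ds\notag\\
&\ge\int_0^Tv^2e^{-s}\,ds-d\,T\,v(T)^2.\label{middle}
\end{align}
The integral $\int_0^\infty v^2e^{-s}ds$ is infinite for $\eta\le1/2$. For $\eta>1/2$ it equals
\[
\frac2{\eta(2\eta-1)}=\frac1{\eta^2}+\frac1{2\eta^3}+\frac1{2\eta^3(2\eta-1)}.
\]
So the sets of those $\eta$ for which $\int_0^Tv^2e^{-s}ds>\eta^{-2}+\eta^{-3}/2$ are open, increase with $T$ and cover $[1/100,2]$. By compactness one value of $T$ works for the whole interval, with a uniform gap. By (\ref{middle}) there is an absolute $d_0>0$ such that $\Delta>0$ whenever $d\le d_0$.

\medskip\noindent
\emph{Case 2: $\eta\ge2$ and $d\le1/(100\eta)$.} Let $c:=19/20$. As a function of $y$, $e^{-cs}$ is a GPD survival function. So $\{s:S_0(s)<e^{-cs}\}$ is an interval, with endpoints $s_1\le s_2\le\infty$, again both $0$ if it is empty. Put $w_i:=w(s_i)\in[0,1]$ and $p:=(w-w_1)(w-w_2)$.

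On $[0,s_2)$ we have $p\,(S-e^{-cs})\ge-d|p|$, and
\[
\int_0^{s_2}|p|\,ds\le\int_0^\infty w|w-w_1|\,ds\le\frac1{2\gamma}.
\]
On $(s_2,\infty)$ we have $0\le p\le w_1w_2$ and $S-e^{-cs}\ge-\min(d,e^{-cs})$. The integral of this minimum over $(0,\infty)$ is $d\log(e/d)/c$. Therefore
\[
\int_0^\infty p\,(S-e^{-cs})\,ds\ge-\frac d{2\gamma}-w_1w_2\,\frac{d\log(e/d)}c.
\]
Expanding $p$ and using (\ref{score}), we obtain
\[
\int_0^\infty w^2S\,ds\ge\frac1{2\gamma+c}-\frac{(w_1+w_2)(1-c)}{\eta(\gamma+c)}+w_1w_2\,\frac{1-c-d\log(e/d)}{c}-\frac d{2\gamma}.
\]
Now use $\gamma+c\ge c\eta$ and $w_1+w_2\le1+w_1w_2$. The resulting coefficient of $w_1w_2$ is nonnegative, because $d\le1/200$ gives
\[
d\log(e/d)<0.032<0.0375\le(1-c)(1-\eta^{-2}).
\]
Since $2\gamma\ge\eta$, it follows that
\[
\int_0^\infty w^2S\,ds\ge\frac1{2\gamma+1}-\frac1{19\eta^2}-\frac1{100\eta^2}.
\]
With (\ref{D1}) and $\gamma\ge1$ we conclude that
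\[
\eta^2\gamma^2\Delta\ge\frac{\gamma^2}{2\eta(2\gamma+1)}-\frac1{19}-\frac1{100}\ge\frac1{12}-\frac1{19}-\frac1{100}>0.
\]

\medskip\noindent
\emph{Case 3: $\eta\le1/100$ and $d\le\eta/100$.} We may take $d=\eta/100$. Here $w=1/(1-|\gamma|y)$ increases from $1$ to $\infty$ on $[0,1/|\gamma|)$. Put $Q(x):=\nu(w>x)$. By (\ref{score}),
\begin{equation}
\int_1^\infty Q(x)\,\frac{dx}x=|\gamma|<1.\label{logmean}
\end{equation}
We compare $B$ with the GPD given by $\bar H(y)=(1-(1-\varepsilon)|\gamma|y)_+^{3/4}$, where $\varepsilon^{3/4}=2d$. On $[0,1/|\gamma|)$ we have $\bar H=(\varepsilon+(1-\varepsilon)/w)^{3/4}$, and hence
\[
w^{-3/4}\le\bar H\le w^{-3/4}+2d.
\]
At $y=1/|\gamma|$ we have $\bar\nu=0$, so $\bar B\le d<\bar H$ there. Also $\bar B<\bar H$ at some point with $w\le7$. Otherwise the integral in (\ref{logmean}) would be at least $\frac43(1-7^{-3/4})-d\log7>1$. By Lemma \ref{L2}, $\bar B<\bar H$ between these two points, so that
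\[
Q(x)\le x^{-3/4}+3d,\qquad x\ge7.
\]
Suppose that $\Delta\le0$, and write $M=1/\eta\ge100$. Then $\int w^2d\nu\le M^3$ by (\ref{D2}). We integrate the inequality $w\le\min(w,t)+w^2/(4t)$ with $t=M^2/2$, and get
\[
M=\int w\,d\nu\le7+\int_7^t(x^{-3/4}+3d)\,dx+\frac M2\le1+4\sqrt M+0.015M+\frac M2.
\]
This is false for $M\ge100$. Hence $\Delta>0$.

\medskip
The three cases prove the lemma with $C:=\max(100,1/d_0)$. \qed
\end{proof}

\begin{theorem}\label{T1}
Let $C$ be the absolute constant of Lemma \ref{L3}. Suppose that the empirical distribution of a sample of excesses is within Kolmogorov distance $d$ of a member of $\mathcal C$, for instance of a GPD. Then at most one solution has its shape in
\[
J_d:=\{\gamma:\ Cd\le1+\gamma\le1/(Cd)\}.
\]
If such a solution $(\hat\gamma,\hat\sigma)$ exists, its Hessian is negative definite, and within $J_d$ the profile $\ell^*$ is strictly increasing up to $\hat\gamma$ and strictly decreasing afterwards. In particular, it is the unique maximizer of the likelihood subject to $\gamma\in J_d$.
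\end{theorem}

\begin{proof}
Since $\nu\{0\}\le d$, the profile $\ell^*$ is defined and smooth on $J_d$. By Lemmas \ref{L1} and \ref{L3}, $(\ell^*)''<0$ at each zero of $(\ell^*)'$ in this interval. Such zeros are isolated, and two consecutive ones cannot both be downcrossings. So there is at most one, and $(\ell^*)'$ changes there from positive to negative. \qed
\end{proof}

For $k$ independent observations, the empirical distribution function is within distance $d$ of the true one with probability at least $1-2e^{-2kd^2}$ (Massart \cite{Massart}). Thus, for $k$ independent excesses from any law in $\mathcal C$ and any $x>0$, with probability at least $1-2e^{-2x^2}$ at most one solution satisfies $Cx/\sqrt k\le1+\gamma\le\sqrt k/(Cx)$.

We next show that both ends of $J_d$ have the right order.

\begin{proposition}\label{P1}
For every sufficiently small $d$ there are samples within Kolmogorov distance $2d$ of a GPD which have
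\begin{enumerate}
\item[(a)] two solutions with $1<1+\gamma\le7/d$, respectively
\item[(b)] two solutions with $d/8\le1+\gamma<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we give a law within distance $d$ of a GPD for which $\psi$ has the signs $-,+,-$ at three values of $\theta$. By the law of large numbers and the Glivenko--Cantelli theorem, a suitable large sample from this law then has the required properties. All limits are for $d\to0$.

(a) Mix the standard exponential law, with weight $1-d$, and an atom at $y=e^{-3/d}$. For the exponential law, $L(\theta)=\log\theta+O(1)$ and $M(\theta)=O(\theta^{-1/2})$ as $\theta\to\infty$. So for the mixture $\psi(\theta_1)<0$ at a fixed large $\theta_1$, once $d$ is small. At $\theta=1/y$ we have $L\sim3/d$ and $M\sim d/2$, so $\psi\to1/2$. At $\theta=1/y^2$ we have $L\sim6/d$ and $M=O(y)$, so $\psi\to-1$. The shapes belonging to the two roots lie between $0$ and $L(1/y^2)$.

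(b) Define $\beta<1$ by $(1-d)\beta=1-2d\log(e/d)$. Mix $H_{-\beta,\beta}$, with weight $1-d$, and an atom at its endpoint $1$. Under $H_{-\beta,\beta}$ the variable $1-y$ has a density bounded by $2$, and its logarithm has mean $-\beta$. Hence, for fixed $\lambda>0$ and $\theta=-1+\lambda d^2$,
\begin{align*}
1+L(\theta)&=1-(1-d)\beta+d\log(\lambda d^2)+O(d^2\log(1/d))=d(2+\log\lambda)+o(d),\\
M(\theta)&=1/(\lambda d)+O(\log(1/d)).
\end{align*}
So $\psi\to(2+\log\lambda)/\lambda-1$, which has the signs $-,+,-$ at $\lambda=1/7,\,1,\,4$. As $M$ is monotone, both roots satisfy $1+\gamma=1/M\ge d/8$. \qed
\end{proof}

\section{Consistency and the number of solutions}

From now on $k$ is intermediate, and the GPD is fitted to the $k$ excesses over $\xi_{n,n-k}$. We work with the rescaled sample
\[
y_i:=\frac{\xi_{n,n-i}-\xi_{n,n-k}}{a(n/k)},\qquad0\le i\le k-1,
\]
whose empirical distribution is denoted by $\nu_n$. A solution is called \emph{consistent} if on this scale it tends to $(\gamma_0,1)$ in probability. Let $y^*\le\infty$ be the right endpoint of $H_{\gamma_0,1}$. The letters $K$ and $\kappa$ denote positive constants which do not depend on $n$ and may change from line to line.

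\begin{lemma}\label{L4}
Under the First Order Assumptions:
\begin{enumerate}
\item[(a)] $\sup_y|\nu_n[0,y]-H_{\gamma_0,1}(y)|\overset P\to0$ and $y_0\overset P\to y^*$;
\item[(b)] $\int\log^2(1+y)\,\nu_n(dy)=O_P(1)$;
\item[(c)] $\int\log^2\min\{y_0/(y_0-y),(k+1)^2\}\,\nu_n(dy)=O_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following standard consequences of (B.1), see \cite{deHaan}, Lemma 1.2.9 and Appendix B. The convergence is locally uniform, and $a$ is regularly varying. If $\gamma_0<0$, then $(b(\infty)-b(t))/a(t)\to y^*$. By the Potter bounds there is an $A\ge1$ such that for large $t$ and all $x\ge1$,
\begin{equation}
b(2t)-b(t)\ge a(t)/A,\qquad b(tx)-b(t)\le Ax^A\min\{a(t),a(tx)\}.\label{potter}
\end{equation}

Applying (B.2) to $k$ and to $\lceil ks\rceil$ gives $y_{\lceil ks\rceil}\to(s^{-\gamma_0}-1)/\gamma_0$ in probability for $0<s<1$. This proves (a), with the upper bound on $y_0$ for $\gamma_0<0$ coming from $\xi_{n,n}\le b(\infty)$.

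With probability tending to one, $\xi_{n,n-k}>b(n/(2k))$. Then each of the $k$ largest observations has $x_t:=2kW_t/n>1$, and by (\ref{potter}) its excess is at most $Ax_t^A\min\{a(n/(2k)),a(W_t)\}$. Since
\begin{equation}
\E\sum_{t=1}^n(1+\log x_t)^2\,\mathbf 1\{x_t>1\}=10k,\label{markov}
\end{equation}
Markov's inequality gives (b).

For (c) let $j:=\lceil\sqrt k\rceil$. By (B.2), $\xi_{n,n}\ge\xi_{n,n-j}>b(n/(2j))$ with probability tending to one. If one of the $k$ largest observations has $W_t\le n/(4j)$, then
\[
\xi_{n,n}-\xi_t\ge b(2W_t)-b(W_t)\ge a(W_t)/A.
\]
Its rescaled excess $y$ therefore satisfies $y_0/(y_0-y)\le1+A^2x_t^A$, and (\ref{markov}) applies. The expected number of $t$ with $W_t>n/(4j)$ is $4j$, and each of them adds at most $4k^{-1}\log^2(k+1)$ to the integral. \qed
\end{proof}

To prove that a property holds with probability tending to one, it is now enough to prove that it holds eventually along every deterministic sequence of samples for which the convergences in (a) hold and the integrals in (b) and (c) are bounded. Indeed, if it failed with probability bounded away from zero along a subsequence, we could choose such samples inside the events of failure. We argue in this way below, and pass to further subsequences freely.

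\begin{theorem}\label{T2}
Let the First Order Assumptions hold, and let $J\subset(-1,\infty)$ be a compact interval. The following statements hold with probability tending to one.
\begin{enumerate}
\item[(a)] At most one solution has its shape in $J$. For independent data the exceptional probability is at most $3e^{-\kappa k}$ once $n/k$ is large, where $\kappa$ depends only on $J$.
\item[(b)] If $\gamma_0$ is an interior point of $J$, there is exactly one such solution, and it is consistent.
\item[(c)] If $\gamma_0\le-1$, there is none. If $\gamma_0<-1$, no solution has shape at most $\max J$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $d$ with $J\subset J_d$, and apply Theorem \ref{T1} and Lemma \ref{L4}(a). For independent data, condition on $W_{n,n-k}=t$. The excesses are then distributed as an ordered sample of $k$ independent copies of $b(tW_1)-b(t)$. For large $t$, this law is within distance $d/2$ of a GPD. By Chernoff's bound, $\Prob(W_{n,n-k}<n/(2k))\le e^{-k/4}$. So by Massart's inequality the exceptional probability is at most $e^{-k/4}+2e^{-kd^2/2}$.

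(b) We use Wald's argument \cite{Wald}, as was done for block maxima in \cite{Dombry}. Let $f_{\gamma,\sigma}$ be the GPD density. For $\gamma>-1$ it is jointly continuous in $(\gamma,\sigma,y)$, $y\ge0$, and bounded by $1/\sigma$. Let $(\gamma_n,\sigma_n)$ maximize $\ell$ subject to $\gamma\in J$.

By Lemma \ref{L4}(a) and (b), $\ell(\gamma,\sigma)\to\int\log f_{\gamma,\sigma}\,dH_{\gamma_0,1}$ if $\gamma>0$, and also if $\gamma=\gamma_0<0$ and $\sigma>1$. Let $\gamma\downarrow\gamma_0$ with $\sigma=1$ if $\gamma_0\ge0$, and let $\sigma\downarrow1$ otherwise. This gives
\begin{equation}
\liminf\ell(\gamma_n,\sigma_n)\ge\int\log f_{\gamma_0,1}\,dH_{\gamma_0,1}=-(1+\gamma_0).\label{wald}
\end{equation}
Since $\ell\le-\log\sigma$, the sequence $\sigma_n$ is bounded. Let $(\gamma_n,\sigma_n)\to(\gamma_*,\sigma_*)$ along a subsequence. Suppose that $\sigma_*=0$, and choose $g$ with $\max(\gamma_*,0)<g<1+\gamma_*$. Then (\ref{sigma}) gives
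\[
\frac1{1+\gamma_n}\ge\int\frac y{\sigma_n+gy}\,\nu_n(dy)\to\frac1g,
\]
a contradiction. So $\sigma_*>0$, and by Fatou's lemma
\[
\limsup\ell(\gamma_n,\sigma_n)\le\int\log f_{\gamma_*,\sigma_*}\,dH_{\gamma_0,1}.
\]
In view of (\ref{wald}), the Kullback--Leibler divergence between the two laws vanishes. Hence $(\gamma_*,\sigma_*)=(\gamma_0,1)$ and $\ell(\gamma_n,\sigma_n)\to-(1+\gamma_0)$. Eventually the maximizer is an interior point, and thus a solution.

(c) Here $y^*=1/|\gamma_0|$. If the claim fails, there are solutions $(\gamma_n,\sigma_n)$ with $\gamma_n\to\gamma_*$, where $\gamma_*\ge-1$ and $\gamma_*>\gamma_0$. By (\ref{score}),
\begin{equation}
\int_0^{y_0}\frac{\bar\nu_n(y)\,dy}{\sigma_n+\gamma_ny}=1,\qquad(1+\gamma_n)\int_0^{y_0}\frac{y\,\bar\nu_n(y)\,dy}{(\sigma_n+\gamma_ny)^2}=1.\label{yform}
\end{equation}
The first equation keeps $\sigma_n$ away from $0$ and $\infty$. So we may assume that $\sigma_n\to\sigma_*>0$, with $\sigma_*+\gamma_*y^*\ge0$. If equality holds, Fatou's lemma in the first equation gives $|\gamma_0|/|\gamma_*|\le1$, which is false.

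Otherwise both equations in (\ref{yform}) pass to the limit. Then $\gamma_*>-1$. Let $S$ be the survival function of $H_{\gamma_0,1}$ on the scale $s$ belonging to $(\gamma_*,\sigma_*)$. Then $S-e^{-s}$ is orthogonal to $1$ and $v$. By Lemma \ref{L2}, applied in both directions, this difference changes sign at most once. So for some $s_0$ the function $(v-v(s_0))(S-e^{-s})$ has constant sign and integral zero. Thus $S=e^{-s}$, which is impossible because $S$ has compact support. \qed
\end{proof}

It remains to study shapes close to $-1$ and very large shapes. The latter are governed by the concentration of the excesses at zero, which we measure by
\[
\Lambda_n(\varepsilon):=\sup_{0<y\le\varepsilon}\nu_n[0,y]\,\log(1/y),\qquad0<\varepsilon<1.
\]
The critical value of this quantity is $1$.

\begin{theorem}\label{T3}
Let the First Order Assumptions hold with $\gamma_0>-1$.
\begin{enumerate}
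\item[(a)] For each $\Gamma>\gamma_0$, with probability tending to one exactly two solutions have shape at most $\Gamma$. One is consistent and is the unique maximizer of the likelihood over $-1<\gamma\le\Gamma$. The other is a saddle point with $1+\gamma<1/(k+1)$.
\item[(b)] Suppose that for some $\lambda<1$,
\begin{equation}
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Prob(\Lambda_n(\varepsilon)>\lambda)=0.\label{spread}
\end{equation}
Then with probability tending to one there are no other solutions, and the consistent solution is the only local maximum and the global maximum over $\gamma>-1$.
\item[(c)] Suppose that for some $\lambda>1$ and every $\varepsilon$, $\Prob(\Lambda_n(\varepsilon)>\lambda)\to1$. Then for each $\Gamma$, with probability tending to one there is a solution with shape above $\Gamma$. If no excess is zero, it can be chosen to be a local maximum.
\end{enumerate}
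If instead $\gamma_0<-1$ and (\ref{spread}) holds for some $\lambda<1$, then with probability tending to one there is no solution at all.
\end{theorem}

\begin{proof}
(a) First consider a solution with $\gamma<0$ and $\eta\ge1/(k+1)$. The $k$ values $w=1/(1+\theta y_i)$ have mean $1/\eta$, so each is at most $k(k+1)$. Each is also at most $y_0/(y_0-y_i)$, because $\theta>-1/y_0$. Hence
\[
|\gamma|=\int\log w\,d\nu_n\le\int\log\min\Big\{\frac{y_0}{y_0-y},(k+1)^2\Big\}\,\nu_n(dy).
\]
By Lemma \ref{L4}(a) and (c), the right side tends to
\[
-\int\log(1-y/y^*)\,dH_{\gamma_0,1}(y)=\max(-\gamma_0,0)<1.
\]
So all solutions with $1/(k+1)\le\eta\le1+\Gamma$ eventually have their shapes in one fixed compact subinterval of $(-1,\infty)$. By Theorem \ref{T2}, there is exactly one of them, and it is consistent. Call its shape $\hat\gamma$.

Next consider a solution with $M=1/\eta>k+1$. Then
\[
\int w^2\,d\nu_n\le kM^2<M^3-M^2+M.
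\]
So $\Delta<0$ by (\ref{D2}), and $(\ell^*)''>0$. As in the proof of Theorem \ref{T1}, there is at most one such solution. To see that there is one, let $\gamma<0$ and $\theta=\gamma/\sigma(\gamma)$. Then $M(\theta)=1/\eta$ by (\ref{sigma}), and hence $L(\theta)\le k^{-1}\log\eta$. Thus
\[
(\ell^*)'(\gamma)=(L(\theta)-\gamma)/\gamma^2\to-\infty\quad\text{as }\gamma\downarrow-1,
\]
whereas $(\ell^*)'>0$ just to the left of $\hat\gamma$. This gives a critical point $\gamma_s<\hat\gamma$.

The profile increases on $[\gamma_s,\hat\gamma]$ and decreases on $[\hat\gamma,\Gamma]$. For $-1<\gamma\le\gamma_s$ we have $\ell\le-\log\sigma<-\log(|\gamma_s|y_0)$, and this bound tends to $-\log y^*$. The limit is $-\infty$ if $\gamma_0\ge0$, and it is $\log|\gamma_0|<-(1+\gamma_0)$ otherwise. Since $\ell^*(\hat\gamma)\to-(1+\gamma_0)$, the maximum is attained at $\hat\gamma$.

(b) Fix $\varepsilon$ and suppose that $\Lambda_n(\varepsilon)\le\lambda$. By Lemma \ref{L4}, $\int\log(1+y)\,d\nu_n$ converges to a constant. So eventually $L(\theta)\le\log(1+\theta)+K$ for all $\theta>0$. Choose $\rho\in(\lambda,1)$ with $\rho>0$. Splitting the integral at $y=\theta^{-\rho}$ gives
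\[
M(\theta)\le\frac\lambda{\rho\log\theta}+\theta^{\rho-1}\qquad\text{whenever }\theta^{-\rho}\le\varepsilon.
\]
Hence there is a $\theta_0$, not depending on $n$, such that $\psi<0$ on $[\theta_0,\infty)$. Every solution then has shape at most $\log(1+\theta_0)+K$, and (a) applies. Since $\Lambda_n(\varepsilon)$ is finite, no excess is zero. So $\ell^*$ is defined on all of $(-1,\infty)$, and it decreases beyond $\hat\gamma$. Now let $\varepsilon\downarrow0$. For $\gamma_0<-1$ the same argument applies, with Theorem \ref{T2}(c) in place of (a).

(c) The limit law has a bounded density. So we can fix $\theta_1$ such that eventually $\psi(\theta_1)<0$ and $L(\theta_1)>\Gamma$. We may assume that $\nu_n[0,z_n]\log(1/z_n)>\lambda$ for some $z_n\to0$. Put $\theta_n:=\rho/z_n$, where $0<\rho<\lambda-1$. Then $M(\theta_n)\ge\nu_n[0,z_n]/(1+\rho)$. For each fixed $z>0$ we have $L(\theta_n)\ge\bar\nu_n(z)\log(\theta_nz)$, so that $L(\theta_n)\ge(1-o(1))\log(1/z_n)$. Therefore
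\[
\liminf\psi(\theta_n)\ge\frac\lambda{1+\rho}-1>0,
\]
and $\psi$ has a root in $(\theta_1,\theta_n)$. If no excess is zero, $\tilde\ell$ increases at $\theta_n$ and tends to $-\infty$. So it has a local maximum beyond $\theta_n$, which is also a local maximum of $\ell$. \qed
\end{proof}

Condition (\ref{spread}) follows from a little smoothness. For linear processes we check it under the assumption
\begin{equation}
|c_j|\le K\varrho^{\,j}\quad\text{for all }j\text{ and some }0<\varrho<1,\tag{A.4}
\end{equation}
which holds for every causal ARMA process. Put $m:=\lceil A\log n\rceil$ and $X_t':=\sum_{j\le m}c_jZ_{t-j}$. Under (A.1), (A.2) and (A.4) we have $\E|X_t-X_t'|^\delta\le K\varrho^{m\delta}$, with $\delta$ as in (A.3). So we can fix $A$ such that
\begin{equation}
\Prob(|X_t-X_t'|>n^{-3})=o(1/n).\label{trunc}
\end{equation}

\begin{theorem}\label{T4}
In each of the following cases (\ref{spread}) holds for every $\lambda>0$. Hence, with probability tending to one, the likelihood equations have exactly two solutions, and the only local maximum is consistent and is global over $\gamma>-1$.
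\begin{enumerate}
\item[(a)] The data are independent, (B.1) holds with $\gamma_0>-1$, and
\[
b(tx)-b(t)\ge\kappa\,a(t)(x-1)\quad\text{for large }t\text{ and }1\le x\le2.
\]
\item[(b)] $\xi_t=|X_t|$, where (A.1), (A.2) and (A.4) hold, $Z_1$ has a density bounded at each $z$ by $K\Prob(|Z_1|>|z|)/(1+|z|)$, and $k/\log^2n\to\infty$.
\end{enumerate}
\end{theorem}

The inequality in (a) follows from the von Mises condition. The density bound in (b) holds, for example, for Student, Pareto and non-Gaussian stable innovations.

\begin{proof}
(a) Given $W_{n,n-k}=t\in[n/(2k),2n/k]$, the conditional mean of $\nu_n[0,y]$ is at most $Ky$. The claim follows from Markov's inequality and
\begin{equation}
\Lambda_n(\varepsilon)\le\sum_{i\ge\lfloor\log(1/\varepsilon)\rfloor}(i+1)\,\nu_n[0,e^{-i}].\label{dyadic}
\end{equation}

(b) Write $a_n:=a(n/k)$ and $u:=b(n/k)/2$, so that $a_n=2\gamma_0u$. If $|X_t'|\ge u$, then $|Z_{t-j}|\ge z_j:=\kappa u|c_j|^{-1/2}$ for some $j\le m$ with $c_j\ne0$, where $1/\kappa=\sum_i|c_i|^{1/2}$. By the Potter bounds,
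\[
\Prob(|Z_1|\ge z_j)\le K(k/n)|c_j|^{1/(4\gamma_0)}.
\]
In particular, $\Prob(|X_t'|\ge u)\le Kk/n$. Let $I\subset[u,\infty)$ be an interval of length at most $6ya_n$. We condition on all innovations except $Z_{t-j}$ and use the bound on the density. With $\beta:=\min\{1,1/(4\gamma_0)\}$ this gives
\begin{equation}
\Prob(|X_t'|\in I)\le\sum_{j:\,c_j\ne0}\Prob(|Z_1|\ge z_j)\min\{1,Ky|c_j|^{-1/2}\}\le K\frac kn\,y^\beta.\label{conc}
\end{equation}
Let $N(y)$ be the number of pairs $s<t\le n$ such that $t-s>m$, and $|X_s'|$ and $|X_t'|$ are at least $u$ and differ by at most $3ya_n$. The two members of such a pair are independent, so $\E N(y)\le Kk^2y^\beta$ by (\ref{conc}).

For $s<t$ the variables $X_t\pm X_s$ have uniformly bounded densities, because the innovation belonging to the first nonzero coefficient of $X_t$ does not occur in $X_s$. Hence, with probability tending to one, any two of $|X_1|,\dots,|X_n|$ differ by more than $n^{-3}$. We may also assume that $\max_t|X_t-X_t'|\le n^{-3}$ and $\xi_{n,n-k}\ge u+1$.

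On this event, let $\nu_n[0,y]=j/k>0$. Then $ya_n\ge n^{-3}$, so $\log(1/y)\le K\log n$. The threshold and the $j$ observations just above it form at least $j^2/2$ pairs, of which at most $jm$ have a time lag of $m$ or less. All the others are counted in $N(y)$. Consequently $j\le4m+2\sqrt{N(y)}$. As in (\ref{dyadic}),
\[
\Lambda_n(\varepsilon)\le K\frac{m\log n}k+\frac2k\sum_{i\ge\lfloor\log(1/\varepsilon)\rfloor}(i+1)\sqrt{N(e^{-i})}.
\]
The first term tends to zero as $n\to\infty$. The mean of the second tends to zero as $\varepsilon\downarrow0$, uniformly in $n$. \qed
\end{proof}

Finally we show that regular variation of the innovations is not enough for unrestricted maximum likelihood, even if they have a smooth density.

\begin{theorem}\label{T5}
For every $\gamma_0>0$ there is an innovation law with a bounded smooth density, satisfying (A.2), with the following property. For every process with these innovations which satisfies (A.1) and (A.4), and every $\beta\in(0,1)$, there is a sequence $k\sim n^\beta$ such that, for $\xi_t=|X_t|$, the maximum of the likelihood over $\gamma>-1$ is attained with probability tending to one, and the shape of every maximizer tends to infinity in probability.
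\end{theorem}

\begin{proof}
Put $z_i:=\exp(i^{2/3})$ for $i\ge0$, and let $N$ be an integer valued variable with $\Prob(N\ge i)=z_i^{-1/\gamma_0}$. Let $Z_1$ be the sum of $z_N$ and an independent standard normal variable. Since $z_{i+1}/z_i\to1$, (A.2) holds.

Fix $j$ with $c_j\ne0$, and choose $i=i(n)$ such that $u:=|c_j|z_i\sim b(n^{1-\beta})$. Then $n\Prob(N=i)$ has the exact order $n^\beta/\sqrt{\log n}$. Given that the discrete part of $Z_{t-j}$ equals $z_i$, the difference $|X_t'|-u$ is bounded in probability, uniformly in $n$. So for large $n$,
\[
n\Prob\big(u-\sqrt u\le|X_t'|\le u+\sqrt u\big)\ge q:=\kappa n^\beta/\sqrt{\log n}.
\]
Define $k:=\lceil n\Prob(|X_t'|>u+\sqrt u)+q/2\rceil$. By (\ref{trunc}) and regular variation, $k\sim n^\beta$.

The sequence $X_t'$ is $m$-dependent. So the numbers of $t\le n$ with $|X_t'|>u+\sqrt u$ and with $|X_t'|\ge u-\sqrt u$ have variances $O(mk)=o(q^2)$. With probability tending to one, the first number is at most $k-q/4$ and the second is at least $k+1$. Together with (\ref{trunc}), this shows that at least $q/4$ of the excesses are at most $2\sqrt u+2$. For $y:=(2\sqrt u+2)/a(n/k)$ we thus have
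\[
p:=\nu_n[0,y]\ge\kappa/\sqrt{\log n},\qquad\kappa\log n\le\log(1/y)\le K\log n.
\]
Splitting the integral at $y$ gives $L(1/y)\le(1-p)\log(1/y)+O_P(1)$. By (\ref{theta}),
\[
\tilde\ell(1/y)\ge p\log(1/y)-\log\log(1/y)-O_P(1)\overset P\to\infty.
\]
On the other hand, for each fixed $\Gamma>\gamma_0$ the maximum over $-1<\gamma\le\Gamma$ tends to $-(1+\gamma_0)$, by Theorem \ref{T3}(a) and the proof of Theorem \ref{T2}(b). Almost surely no excess is zero, so $\tilde\ell(\theta)\to-\infty$ as $\theta\to\infty$, while $\tilde\ell(0+)=\ell^*(0)$. Hence, with probability tending to one, the global maximum is attained, and only at shapes above $\Gamma$. \qed
\end{proof}

\section{Concluding remarks and outlook}

Under the First Order Assumptions with $\gamma_0>-1$, the choice among the solutions is asymptotically no problem once the shape is bounded by some $\Gamma>\gamma_0$. With probability tending to one, every algorithm which stops at a local maximum in this range finds the same point, and any limit theorem for a consistent solution applies to that point. Theorem \ref{T5} shows that the bound cannot simply be dropped. Its processes satisfy the assumptions of \cite{Martig}, so the LMEs studied there are consistent for them, while the unrestricted maximum likelihood estimator is not.

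Several questions remain. The constant $C$ can be computed from (\ref{middle}), but the value which this proof gives is far too large for Theorem \ref{T1} to serve as a numerical check at ordinary sample sizes. It would be useful to know the best constant on a range such as $-1/2\le\gamma\le1$, possibly for a weighted distance. Theorem \ref{T3} does not decide the critical case $\lambda=1$. For $\gamma_0=-1$ we have shown that solutions leave every compact range of shapes in $(-1,\infty)$, but we have not counted those which approach $-1$.

\end{document}
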